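\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Type}{\mathcal{C}}
\newcommand{\gen}{\mathrm{gen}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\runin}[1]{\medskip\noindent\textbf{#1}}

\title{Ball-to-Cube Maps:\\ Superpolynomial Lower Bounds for Smooth Losses and Random Tensors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We construct polynomial maps of constant degree that send the Euclidean unit ball of $\R^d$ into the cube $[-1,1]^N$ and attain every vertex, with $N$ as large as any prescribed power of $\log d$. Quadratic forms allow only $N\le\log_2 d$. The construction has two consequences. First, for losses whose derivatives of all orders are bounded by one, the sample complexity of learning over a ball of radius $R$ exceeds every polynomial in $R\log d$ until it reaches a power of $d$. Hence the dimension factor in the Wasserstein generalization bound of Lugosi and Neu cannot be removed, and it cannot be made polylogarithmic even on the unit ball. Second, the type-2 constant of the injective norm on tensors of order $r$ is at least $(\log d)^{\Omega(\log r/\log\log r)}$. Thus no single power of $\log d$ extends the matrix Khintchine inequality to tensors of all orders. The matrix rate $\sqrt{\log d}$ already fails at order six.
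\end{abstract}

\noindent\textbf{Keywords:} generalization error, smooth losses, lower bounds, tensor concentration, Rademacher type

\section{Introduction}
Consider a learning algorithm that receives an i.i.d.\ sample $S_n=(Z_1,\dots,Z_n)$ from a distribution $\mu$ on a set $\mathcal Z$ and returns a parameter $W_n\in\R^d$. Given a loss $\ell:\R^d\times\mathcal Z\to[0,1]$, the \emph{risk} of a parameter $w$ is $\E_{Z\sim\mu}\ell(w,Z)$, and its \emph{generalization error} is
\[
 \gen(w,S_n)=\E_{Z\sim\mu}\ell(w,Z)-\frac1n\sum_{t=1}^n\ell(w,Z_t).
\]
When $d$ is much larger than $n$, one hopes to control $\gen(W_n,S_n)$ by the size of $W_n$ and the regularity of the loss, with little or no dependence on $d$. We examine this hope under a very strong regularity condition. Let $\F_d$ be the class of infinitely differentiable functions $f:\R^d\to\R$ such that
\[
 |\partial_{v_1}\cdots\partial_{v_j}f(w)|\le1
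 \qquad\text{for all $j\ge0$, all $w$, and all unit vectors $v_1,\dots,v_j$.}
\]
We call a loss \emph{smooth} if it takes values in $[0,1]$ and $\ell(\cdot,z)\in\F_d$ for every $z$.

Lugosi and Neu \cite{LN22,LN23} studied smooth losses with a regularizer built from a Gaussian-smoothed relative entropy. Their online-to-PAC conversion \cite{LN23} shows that, for a fixed prior $P_1$ and $\eta>0$, with probability at least $1-\delta$,
\begin{equation}\label{eq:LN}
 \E\bigl[\gen(W_n,S_n)\mid S_n\bigr]\le C\left(\frac{d\,\mathbb W_2^2(P_{W_n|S_n},P_1)}{\eta n}+\eta+\sqrt{\frac{\log(1/\delta)}n}\right).
\end{equation}
Here $P_{W_n|S_n}$ is the conditional law of the output and $\mathbb W_2$ is the Wasserstein distance. For outputs of norm at most $R$ this gives the rate $R\sqrt{d/n}$. They asked whether the factor $d$ can be removed.

There are good reasons to expect that it can at least be replaced by a logarithm. Lipschitz functions of a linear form generalize at the rate $R/\sqrt n$ \cite{KST08}, and quadratic losses cost only a factor $\sqrt{\log d}$, by matrix concentration. The usual lower bounds for losses with one or two bounded derivatives \cite{SSSS10,Fel16} rely on independent, localized perturbations, and a linear dependence on $d$ is obtained by using exponentially many of them. In contrast, on the unit ball every $f\in\F_d$ is within $\epsilon$ of a polynomial of degree $O(\log(1/\epsilon))$, and for fixed $\epsilon$ these polynomials form a space of dimension only polynomial in $d$. All of this suggests a sample complexity polynomial in $R$ and $\log d$.

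We show that this expectation is wrong in both variables. For every $p$ there are $a,c>0$ such that, for all $d\ge2$ and $R\ge1$, some smooth loss and some empirical risk minimizer over the ball of radius $R$ satisfy
\begin{equation}\label{eq:main}
 \E\,\gen(W_n,S_n)\ge c\min\Bigl\{1,\sqrt{M/n}\Bigr\},
 \qquad M=\min\bigl\{(R\log d)^p,\ d^{a}\bigr\}.
\end{equation}
Moreover, every algorithm with outputs in this ball needs $cM$ samples to reach a small constant excess risk. So the factor $d$ in \eqref{eq:LN} cannot be replaced by $d^{o(1)}$ at the price of any fixed power of the Wasserstein distance. Even at distance one, it cannot be replaced by any power of $\log d$.

The statement for the unit ball rests on a property of polynomials of \emph{constant} degree. Let $N(d,r)$ be the largest $N$ for which there are homogeneous polynomials $P_1,\dots,P_N$ of degree $r$ on $\R^d$ such that
\begin{equation}\label{eq:cube}
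 |P_i(x)|\le\norm x^r\ \text{ for all $i,x$},
 \qquad
 \{-1,1\}^N\subseteq\bigl\{(P_1(x),\dots,P_N(x)):\norm x=1\bigr\}.
\end{equation}
We call such a family a \emph{ball-to-cube map}. For $r=2$, unit vectors mapped to different vertices lie in different eigenspaces of one of the quadratic forms. They are therefore orthogonal, and $N(d,2)\le\log_2d$. We prove that for every $p$ there is a degree $r$ with $N(d,r)\ge(\log d)^p$ for all large $d$.

This has a bearing on concentration of random tensors. Let $\Type_r(d)$ be the type-2 constant of $(\R^d)^{\otimes r}$ under the injective norm. For matrices, $\Type_2(d)$ is of order $\sqrt{\log d}$ \cite{TJ74,LPP91}. For higher orders, work of Lata{\l}a \cite{Lat06}, Bandeira, Gopi, Jiang, Lucca and Rothvoss \cite{BGJLR24}, and Aden-Ali \cite{AA25} gives $\Type_r(d)=O_r(d^{1/2-1/(2r)})$, and a polylogarithmic bound is conjectured \cite[Problem~16]{RS101}. Much sharper estimates are available when the entries are independent \cite{Boe24,LP26,DW26}. The best lower bound on $\Type_r(d)$ that we know of in the literature is the one inherited from matrices. We prove that, for large $d$,
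\[
 \Type_r(d)\ge(\log d)^{\Omega(\log r/\log\log r)}
 \qquad\text{and}\qquad
 \Type_6(d)\ge(\log d)^{3/5}.
\]
The conjecture can thus hold only with an exponent that tends to infinity with the order. We do not refute it at any fixed order. A related recent result, of a qualitative kind, is that the projective tensor product of three Hilbert spaces has no finite cotype \cite{Cot26}.

Our construction combines several existing ideas. The link between local decoding and the geometry of tensor norms is due to Bri\"et, Naor and Regev \cite{BNR12}. In their work, a code with $r$ queries yields forms that are bounded on $\ell_r$, and the resulting lower bounds do not transfer to $\ell_2$. Reading two positions of a codeword through a Euclidean contraction is the idea of Kerenidis and de Wolf \cite{KdW04}. On its own it stores only $O(\log d)$ bits, by Nayak's bound for random access codes \cite{Nay99}. We compress tensor products along a binary tree of random projections, as Ahle et al.\ \cite{Ahle20} do for polynomial kernels. Recovering one factor of a compressed product from the others is familiar from Plate's distributed representations \cite{Pla95}. Finally, our recursion resembles the cube scheme for private information retrieval \cite{CGKS98}. The new ingredient is a way of storing many unit \emph{vectors} in a single unit vector, with bounded decoders of constant degree, in far fewer dimensions than their tensor product has.

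Section~\ref{sec:storage} develops this storage construction and derives the ball-to-cube maps. Section~\ref{sec:app} applies them to learning, Section~\ref{sec:ext} treats random tensors, and Section~\ref{sec:conc} lists what remains open. Two technical lemmas are proved in Appendix~\ref{app:tools}.

\runin{Notation.} We write $[L]=\{1,\dots,L\}$, and $B^d$ for the closed Euclidean unit ball of $\R^d$. Unless indicated otherwise, norms are Euclidean, including those on direct sums and tensor products of Euclidean spaces. Logarithms are natural, and $C,C_0,C_1$ are absolute constants not smaller than one. The notation $x\in(1\pm\theta)^sy$ means $(1-\theta)^sy\le x\le(1+\theta)^sy$.

\section{Storage Schemes}\label{sec:storage}
In order to use recursion, we ask our maps to store arbitrary unit vectors, with signs being the one-dimensional case.

\begin{definition}
An \emph{$(L,m,D,q)$-scheme} is a family of odd polynomial maps $F_1,\dots,F_L:\R^D\to\R^m$ of degree at most $q$ with two properties:
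\begin{enumerate}
 \item $F_i(B^D)\subseteq B^m$ for all $i$;
 \item for any unit vectors $u_1,\dots,u_L\in\R^m$ there is a unit vector $x\in\R^D$ with $F_i(x)=u_i$ for all $i$.
\end{enumerate}
\end{definition}

Schemes can be composed. If $(F_i)$ is an $(L,m,D,q)$-scheme and $(F'_j)$ is an $(L',D,D',q')$-scheme, then $(F_i\circ F'_j)$ is an $(LL',m,D',qq')$-scheme. Indeed, we can store each of $L'$ groups of $L$ vectors with the first scheme, and store the $L'$ resulting unit vectors with the second.

Two encodings suggest themselves. Concatenating the vectors shrinks each of them by $\sqrt L$, and undoing this with a bounded polynomial takes degree of order $\sqrt L$. Taking their tensor product multiplies the logarithm of the dimension by $L$. The following theorem avoids both costs.

\begin{theorem}\label{thm:storage}
Let $k\ge2$ be even, let $b\ge1$ be an integer, and set $L=2^{kb}$. For every $m\ge1$ there is an $(L,m,D,9k+9)$-scheme with
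\[
 \log D\le(k+1)^{b-1}\log m+C_1L\log L.
\]
\end{theorem}

For fixed $k$ the degree is constant, while the factor multiplying $\log m$ is at most $L^{\log_2(k+1)/k}$. This is an arbitrarily small power of $L$ when $k$ is large.

The only probabilistic input is a version of the Johnson--Lindenstrauss lemma \cite{JL84}. Call a multilinear map $V$ between Euclidean spaces \emph{$\theta$-isometric} if
\[
 \norm{V(z_0,\dots,z_k)}^2\in(1\pm\theta)\prod_{s=0}^k\norm{z_s}^2
 \qquad\text{for all }z_0,\dots,z_k.
\]

\begin{lemma}\label{lem:sketch}
Let $\theta\in[0,1]$ and $\varepsilon\in(0,1)$. Consider at most $L$ maps that are $(k+1)$-linear and $\theta$-isometric, take values in a common Euclidean space $H$, and have arguments of dimension at most $m$. If $D\ge C_0\varepsilon^{-2}\bigl((k+1)^2m+\log L\bigr)$, then there is a linear map $G:H\to\R^D$ whose composition with each of them is $(\theta+\varepsilon)$-isometric.
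\end{lemma}

The proof is in Appendix~\ref{app:sketch}. We use the lemma to build multilinear decoders that recover a constant multiple of each stored vector, up to a small error.

\begin{proposition}\label{prop:decoder}
Let $k\ge2$ and $b,m\ge1$ be integers, and set
\[
 L=2^{kb},\qquad \xi=\frac1{40L},\qquad \kappa=\Bigl(1-\frac1L\Bigr)^{L-1}\in[1/e,1].
\]
There are an integer $D_0\ge m$ with $\log D_0\le(k+1)^{b-1}\log m+CL\log L$ and multilinear maps $\Lambda_1,\dots,\Lambda_L:(\R^{D_0})^{k+1}\to\R^m$ with the following properties.
\begin{enumerate}
 \item[(a)] For all inputs, $\norm{\Lambda_i(z_0,\dots,z_k)}\le\sqrt2\prod_s\norm{z_s}$.
 \item[(b)] For any unit vectors $u_1,\dots,u_L\in\R^m$ there are $z_0,\dots,z_k$ with $\norm{z_s}^2\le1+\xi$ such that $\norm{\Lambda_i(z_0,\dots,z_k)-\kappa u_i}\le\xi$ for all $i$.
\end{enumerate}
\end{proposition}

\begin{proof}
Put $J=kb$, $\theta=\xi/(2L)$ and $\varepsilon=\theta/J$. Then
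\begin{equation}\label{eq:theta}
 1-\xi\le(1-\theta)^L\le(1+\theta)^L\le1+\xi.
\end{equation}

\emph{Step 1: dimensions.} Let $A=\lceil C_0\varepsilon^{-2}((k+1)^2+\log L)\rceil$. Since $k+1\le L$ and $J\le L$, we have $\log A\le C\log L$. Define $H_j=\R^{m_j}$, where
\[
 m_0=m,\qquad m_{j+1}=A\prod_{\substack{0\le l\le j\\ l\equiv j\ (\mathrm{mod}\ k)}}m_l .
\]
This sequence is increasing. It satisfies $m_{j+1}=Am_j$ for $j<k$, and $m_{j+1}=m_jm_{j+1-k}$ for $j\ge k$. If $s\ge1$ and $sk\le j<(s+1)k$, then $m_{j+1-k}\le m_{sk}$, so $\log m_{(s+1)k}\le(k+1)\log m_{sk}$. Using $(k+1)^b\le L$, we obtain
\begin{equation}\label{eq:dim}
 \log m_J\le(k+1)^{b-1}(\log m+k\log A)\le(k+1)^{b-1}\log m+CL\log L.
\end{equation}
Give level $l$ the \emph{color} $l\bmod k$. For $\nu\in\{0,\dots,k-1\}$ let
\[
 K^j_\nu=\bigotimes_{\substack{0\le l<j\\ l\equiv\nu\ (\mathrm{mod}\ k)}}H_l,
\]
where an empty product is $\R$. By the definition and monotonicity of $(m_j)$, each of the spaces $H_0,K_0^{j+1},\dots,K_{k-1}^{j+1}$ has dimension at most $m_{j+1}/A$.

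\emph{Step 2: a tree of sketches.} We will choose linear maps $G_j:H_j\otimes H_j\to H_{j+1}$ for $0\le j<J$. Given a path $\zeta\in\{0,1\}^j$, a vector $v\in H_0$, and vectors $h_l\in H_l$ for $l<j$, define
\[
 v_0=v,\qquad
 v_{l+1}=\begin{cases}G_l(v_l\otimes h_l)&\text{if }\zeta_l=0,\\ G_l(h_l\otimes v_l)&\text{if }\zeta_l=1,\end{cases}
 \qquad
 \Psi^j_\zeta(v;h_0,\dots,h_{j-1})=v_j .
\]
This expression is linear in each argument. By merging the arguments of the same color, we extend it uniquely to a $(k+1)$-linear map on $H_0\times K^j_0\times\dots\times K^j_{k-1}$, also denoted by $\Psi^j_\zeta$. We claim that the $G_j$ can be chosen so that all these extended maps are $j\varepsilon$-isometric.

For $j=0$ the map multiplies $v$ by $k$ scalars, so the claim holds. Assume it for some $j<J$, and let $\nu$ be the color of $j$. Only the space of this color changes, becoming $K_\nu^{j+1}=K^j_\nu\otimes H_j$. Write an element of it as $y_\nu=\sum_sy_{\nu,s}\otimes e_s$, with $(e_s)$ an orthonormal basis of $H_j$, and put
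\[
 V_{\zeta,0}(v;y_0,\dots,y_{k-1})=\sum_s\Psi^j_\zeta(v;y_0,\dots,y_{\nu,s},\dots,y_{k-1})\otimes e_s\in H_j\otimes H_j .
\]
Let $V_{\zeta,1}$ be the same map with the two output factors interchanged. The summands are orthogonal and $\sum_s\norm{y_{\nu,s}}^2=\norm{y_\nu}^2$, so both maps are $j\varepsilon$-isometric. There are $2^{j+1}\le L$ such maps, and their arguments have dimension at most $m_{j+1}/A$. By Lemma~\ref{lem:sketch} and the choice of $A$, there is a single $G_j$ for which all the maps $G_j\circ V_{\zeta,0}$ and $G_j\circ V_{\zeta,1}$ are $(j+1)\varepsilon$-isometric. These are precisely the maps $\Psi^{j+1}$, so the claim follows. In particular, every $\Psi^j_\zeta$ with $j\le J$ is $\theta$-isometric.

\emph{Step 3: the decoders.} We use words over the alphabet $[L]$. Let $\mathcal A$ be the set of tuples $\alpha=(\alpha_0,\dots,\alpha_{J-1})$ in which $\alpha_j$ is a word of length $2^j$. Let $\mathcal A_i$ consist of the tuples that do not contain the letter $i$. A tuple has $L-1$ letters in total, so $|\mathcal A_i|=(L-1)^{L-1}$. Write $\alpha^\nu$ for the subtuple formed by the levels of color $\nu$.

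For $\zeta\in\{0,1\}^J$ and $\alpha\in\mathcal A$, build a word $\omega(i,\zeta,\alpha)$ of length $L$ as follows. Start with the single letter $i$. For $j=0,\dots,J-1$, attach $\alpha_j$ on the right if $\zeta_j=0$ and on the left if $\zeta_j=1$. When $\alpha\in\mathcal A_i$, the letter $i$ occurs only at position $1+\sum_j\zeta_j2^j$. This position determines $\zeta$, and the word then determines $\alpha$. Thus
\begin{equation}\label{eq:injective}
 (\zeta,\alpha)\mapsto\omega(i,\zeta,\alpha)\quad\text{is injective on }\{0,1\}^J\times\mathcal A_i .
\end{equation}

The decoders take $k+1$ arrays as inputs. The array $X$ has an entry $X(\omega)\in H_J$ for each word $\omega$ of length $L$. For each color $\nu$, the array $Y_\nu$ has an entry $Y_\nu(\alpha^\nu)\in K^J_\nu$ for each subtuple $\alpha^\nu$. Every array has at most $D_0=L^Lm_J$ real coordinates, and we regard it as an element of $\R^{D_0}$ whose unused coordinates are ignored. The required bound on $D_0$ follows from \eqref{eq:dim}. Define $\Lambda_i=\Lambda_i(X,Y_0,\dots,Y_{k-1})$ by requiring, for all $v\in\R^m$,
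\begin{equation}\label{eq:decoder}
 \ip{\Lambda_i}{v}=\frac1{\sqrt L}\sum_{\zeta\in\{0,1\}^J}\ \sum_{\alpha\in\mathcal A_i}
 \ip{X\bigl(\omega(i,\zeta,\alpha)\bigr)}{\Psi^J_\zeta\bigl(v;Y_0(\alpha^0),\dots,Y_{k-1}(\alpha^{k-1})\bigr)}.
\end{equation}
By \eqref{eq:injective}, no entry of $X$ is used twice. The Cauchy--Schwarz inequality and Step 2 give
\[
 |\ip{\Lambda_i}v|\le\norm X\left(\frac1L\sum_{\zeta}\sum_{\alpha\in\mathcal A}2\norm v^2\prod_\nu\norm{Y_\nu(\alpha^\nu)}^2\right)^{1/2}
 =\sqrt2\,\norm v\norm X\prod_\nu\norm{Y_\nu}.
\]
The equality holds because there are $L$ paths and the subtuples $\alpha^\nu$ range independently. This proves (a).

\emph{Step 4: the encoding.} Given unit vectors $u_1,\dots,u_L$, assign a vector $u_\omega\in H_j$ to every word of length $2^j$ by the rule $u_{\omega\omega'}=G_j(u_\omega\otimes u_{\omega'})$ for words $\omega,\omega'$ of length $2^j$. A word of length $2^j$ consists of a first letter $i$ followed by words $\alpha_0,\dots,\alpha_{j-1}$ of lengths $1,2,\dots,2^{j-1}$. Its vector is $\Psi^j_{(0,\dots,0)}(u_i;u_{\alpha_0},\dots,u_{\alpha_{j-1}})$. Since $1+\sum_{l<j}2^l=2^j$, induction on $j$ gives
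\begin{equation}\label{eq:norms}
 \norm{u_\omega}^2\in(1\pm\theta)^{2^j}\qquad\text{for every word $\omega$ of length }2^j.
\end{equation}
Choose the inputs
\[
 X(\omega)=L^{-L/2}u_\omega,
 \qquad
 Y_\nu(\alpha^\nu)=\bigotimes_{\substack{0\le j<J\\ j\equiv\nu\ (\mathrm{mod}\ k)}}\bigl(L^{-2^{j}/2}u_{\alpha_j}\bigr).
\]
By \eqref{eq:norms} and \eqref{eq:theta}, each array has squared norm at most $1+\xi$.

Fix $\zeta$ and $\alpha$, and let $U=U_{\zeta,\alpha}$ be the linear map $v\mapsto\Psi^J_\zeta(v;u_{\alpha_0},\dots,u_{\alpha_{J-1}})$. Step 2 and \eqref{eq:norms} give $\norm{Uv}^2\in(1\pm\theta)^L\norm v^2$, so $U^\top U$ is within $\xi$ of the identity in operator norm. The recursions defining $\Psi$ and $u_\omega$ also give $u_{\omega(i,\zeta,\alpha)}=Uu_i$. The scalar factors in each term of \eqref{eq:decoder} multiply to $L^{-1/2}L^{-L/2}L^{-(L-1)/2}=L^{-L}$. Therefore
\[
 \Lambda_i=L^{-L}\sum_\zeta\sum_{\alpha\in\mathcal A_i}U_{\zeta,\alpha}^\top U_{\zeta,\alpha}\,u_i .
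\]
The sum has $L(L-1)^{L-1}=\kappa L^L$ terms, each within $\xi$ of $u_i$. Hence $\norm{\Lambda_i-\kappa u_i}\le\kappa\xi\le\xi$, which proves (b).
\end{proof}

It remains to make the decoding exact, so that errors do not accumulate under composition. We store the errors in a separate register and restore the length with a Chebyshev polynomial, as in amplitude amplification \cite{BHMT02}.

\begin{proof}[Proof of Theorem~\ref{thm:storage}]
For $z=(z_0,\dots,z_k)\in\R^{(k+1)D_0}$ put $\widetilde\Lambda_i(z)=(k+1)^{(k+1)/2}\Lambda_i(z_0,\dots,z_k)$. This map is homogeneous of the odd degree $k+1$. Proposition~\ref{prop:decoder}(a) and the AM--GM inequality give $\|\widetilde\Lambda_i(z)\|\le\sqrt2\norm z^{k+1}$.

Let $T_9$ be the Chebyshev polynomial of degree nine, which satisfies $T_9(\sin\phi)=\sin9\phi$, and let $\tau=\sin(\pi/18)$. The map $\Theta(v)=T_9(\norm v)\,v/\norm v$ is an odd polynomial map of degree nine. It sends $B^m$ into itself, and $\Theta(\tau u)=u$ for every unit vector $u$.

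Write $x=(z,y,s)$, where $y=(y_1,\dots,y_L)\in(\R^m)^L$ and $s\in\R$, and define
\[
 F_i(x)=\Theta\Bigl(\tfrac12\bigl(\widetilde\Lambda_i(z)+y_i\bigr)\Bigr).
\]
These maps are odd and have degree at most $9k+9$. The dimension is $D=(k+1)D_0+Lm+1\le3LD_0$, which satisfies the stated bound. If $\norm x\le1$, the argument of $\Theta$ has norm at most $\frac12(\sqrt2\norm z+\norm y)\le\sqrt3/2$. Thus $F_i(B^D)\subseteq B^m$.

Now fix unit vectors $u_1,\dots,u_L$. Let $z^*$ be the tuple from Proposition~\ref{prop:decoder}(b) divided by $\sqrt{k+1}$, so that $\norm{z^*}^2\le1+\xi$ and $\|\widetilde\Lambda_i(z^*)-\kappa u_i\|\le\xi$. Define $\rho>0$ by $\rho^{k+1}\kappa=2\tau$. Since $2\tau/\kappa\le2e\tau<0.95$ and $k+1\le L$, we have $\rho^2\le0.95^{2/L}\le1-1/(20L)$. Take
\[
 z=\rho z^*,\qquad y_i=2\tau u_i-\widetilde\Lambda_i(z).
\]
Then $\norm{y_i}\le\xi$, and
\[
 \norm z^2+\norm y^2\le\rho^2(1+\xi)+L\xi^2\le1-\frac1{20L}+\frac1{40L}+\frac1{1600L}<1.
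\]
Choose $s$ so that $\norm x=1$. For this $x$ we have $F_i(x)=\Theta(\tau u_i)=u_i$ for all $i$.
\end{proof}

Composing the scheme with itself gives ball-to-cube maps in two regimes.

\begin{corollary}\label{cor:cube}
The following bounds hold.
\begin{enumerate}
 \item[(a)] Let $t\ge1$ be an integer and $r_t=(36t^2+9)^t$. If $\log d\ge C_1^4\,2^{48t^2}$, then $N(d,r_t)\ge(\log d)^{t/4}$.
 \item[(b)] Let $k\ge2$ be even, $L=2^k$, and let $t\ge0$ be an integer. If $d\ge L^{C_1Lt}$, then $N\bigl(d,(9k+9)^t\bigr)\ge L^t$.
\end{enumerate}
\end{corollary}

\begin{proof}
Starting from $m=1$, compose $t\ge1$ schemes given by Theorem~\ref{thm:storage} with the same $k$ and $b$. The result is an $(L^t,1,D,r)$-scheme with $r=(9k+9)^t$ and
\begin{equation}\label{eq:iterate}
 \log D\le C_1\,t\,(k+1)^{(b-1)(t-1)}L\log L.
\end{equation}
The integer $r$ is odd, and so are the polynomials of the scheme. Multiplying their homogeneous parts of degree $j$ by $\norm x^{r-j}$ therefore produces homogeneous polynomials of degree $r$ with the same values on the sphere. They satisfy \eqref{eq:cube}, and they still do after unused coordinates are added. Hence $N(d,r)\ge L^t$ for all $d\ge D$. Taking $b=1$ proves (b) for $t\ge1$. For $t=0$, use the single polynomial $P_1(x)=x_1$.

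For (a), take $k=4t^2$. Then $k+1\le2^{4t}$, so $(k+1)^{bt}\le L$. Also $t\log L\le(kb)^2\le L$, because $kb\ge4$. Thus the right-hand side of \eqref{eq:iterate} is at most $C_1L^3$. Let $b$ be the largest integer with $C_12^{3kb}\le\log d$. The hypothesis reads $\log d\ge C_1^42^{12k}$. It ensures $b\ge1$ and, by maximality of $b$,
\[
 L>2^{-k}\bigl(C_1^{-1}\log d\bigr)^{1/3}\ge(\log d)^{1/4}.\qedhere
\]
\end{proof}

Two comments may help to explain the construction.

\runin{Where the gain comes from.} The array $X$ lists the sketches of all words of length $L$, and a constant fraction of these words contain the letter $i$ exactly once. A constant fraction of the squared norm of $X$ is therefore available for decoding $u_i$, for all $i$ at once. The $L$ possible positions of the letter contribute the same signal, so their contributions add up to a factor $L$. On an arbitrary input they read disjoint parts of $X$, so they increase the norm of the decoder only by $\sqrt L$. This is why \eqref{eq:decoder} is restricted to tuples that avoid $i$.

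\runin{Why the degree stays constant.} Following a path in the tree requires the sketches of $\log_2L$ sibling words. Supplying them as separate arguments is the case $b=1$. It gives degree $O(\log L)$ and multiplies the dimension by a factor independent of $m$. To reach constant degree, several siblings must share an argument, and the decoder must then remain bounded when that argument is not an elementary tensor. Step 2 pays for this with larger sketches. Siblings that share an argument are at least $k$ levels apart, so the logarithm of the dimension grows by at most a factor $k+1$ over $k$ levels, while the length of the words grows by $2^k$.

\section{Applications}\label{sec:app}
We first turn ball-to-cube maps into functions in $\F_d$. We then derive lower bounds for the generalization error, the excess risk, and the regularizers available to an online learner.

\subsection{From polynomials to smooth functions}
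Say that $f_1,\dots,f_N\in\F_d$ form a \emph{$\gamma$-cube at radius $R$} if $|f_i|\le\gamma$ on $RB^d$ and, for every $\sigma\in\{-1,1\}^N$, there is $w_\sigma\in RB^d$ with $f_i(w_\sigma)=\gamma\sigma_i$ for all $i$. The next lemma is proved in Appendix~\ref{app:smooth}.

\begin{lemma}\label{lem:smooth}
Let $P$ be a homogeneous polynomial of degree $r\ge1$ on $\R^d$ with $|P(x)|\le\norm x^r$. Then
\[
 f(w)=P(w)\left(\frac{\sin(\norm w/r)}{\norm w}\right)^r
\]
belongs to $\F_d$. Consequently, for every $R>0$ there is a $\gamma$-cube at radius $R$ of size $N(d,r)$, with $\gamma=\sin^r\bigl(\min\{R/r,\pi/2\}\bigr)$.
\end{lemma}

\begin{proposition}\label{prop:cube}
For every integer $p\ge1$ there are $a,c_0>0$ with the following property. For all $d\ge2$ and $R\ge1$, there is a $\gamma$-cube at radius $R$ of size $N$, where
\[
 \gamma\ge c_0,\qquad N\ge c_0M,\qquad M=\min\bigl\{(R\log d)^p,\ d^a\bigr\}.
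\]
\end{proposition}

\begin{proof}
Choose an even $k\ge2$ such that $L=2^k$ and $q=9k+9$ satisfy $L\ge q^{2p}$, and set $a=1/(C_1L)$.

Suppose first that $R\le\log d$, so that $M\le(\log d)^{2p}$. If $d$ exceeds a threshold depending on $p$, Corollary~\ref{cor:cube}(a) with $t=8p$ gives $N(d,r_t)\ge M$. Lemma~\ref{lem:smooth} then gives $\gamma\ge\sin^{r_t}(1/r_t)$, which depends only on $p$. Below the threshold $M$ is bounded in terms of $p$, and the choice $N=r=1$ suffices.

Suppose next that $R>\log d$, so that $M\le\min\{R^{2p},d^a\}$. Let $t$ be the largest positive integer with $q^t\le2R/\pi$ and $L^t\le d^a$, and let $t=0$ if there is none. Corollary~\ref{cor:cube}(b) and Lemma~\ref{lem:smooth} give a cube of size $N=L^t$, with $\gamma=1$ if $t\ge1$ and $\gamma\ge\sin1$ if $t=0$. One of the two conditions fails for $t+1$. Hence $NL\ge\min\{(2R/\pi)^{2p},d^a\}\ge(2/\pi)^{2p}M$.
\end{proof}

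\subsection{Generalization error and excess risk}
We can now prove \eqref{eq:main}. The excess risk below is measured against the best parameter in $RB^d$.

\begin{theorem}\label{thm:learning}
For every integer $p\ge1$ there are $a,c>0$ such that the following holds. Let $d\ge2$, $R\ge1$ and $M=\min\{(R\log d)^p,d^a\}$. There is a smooth loss on a finite instance space with these two properties.
\begin{enumerate}
 \item[(a)] For some distribution $\mu$, an empirical risk minimizer over $RB^d$ satisfies, for all $n\ge1$,
 \[
  \E\,\gen(W_n,S_n)\ge c\min\Bigl\{1,\sqrt{M/n}\Bigr\}.
 \]
 \item[(b)] If $n\le cM$, then every algorithm with outputs in $RB^d$, possibly randomized, has expected excess risk at least $c$ under some distribution.
\end{enumerate}
\end{theorem}

\begin{proof}
Take the cube from Proposition~\ref{prop:cube}. On $\mathcal Z=[N]\times\{-1,1\}$ define the smooth loss
\[
 \ell\bigl(w,(i,y)\bigr)=\frac{1-yf_i(w)}2 .
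\]

For (a), let $\mu$ be uniform, so that every parameter has risk $1/2$. Let $\Sigma_i$ be the sum of the labels of the sample points with first coordinate $i$. Then $\gen(w,S_n)=\frac1{2n}\sum_i\Sigma_if_i(w)$. If $\sigma_i$ is the sign of $\Sigma_i$, with ties broken arbitrarily, then $W_n=w_\sigma$ minimizes the empirical risk over $RB^d$, and
\[
 \gen(W_n,S_n)=\frac\gamma{2n}\sum_{i=1}^N|\Sigma_i| .
\]
Put $\lambda=n/N$. We have $\E\Sigma_i^2=\lambda$ and $\E\Sigma_i^4\le\lambda+3\lambda^2$. H\"older's inequality gives $\E|\Sigma_i|\ge(\E\Sigma_i^2)^{3/2}(\E\Sigma_i^4)^{-1/2}\ge\lambda/\sqrt{1+3\lambda}$. Hence
\[
 \E\,\gen(W_n,S_n)\ge\frac\gamma{2\sqrt{1+3\lambda}}\ge\frac\gamma4\min\Bigl\{1,\sqrt{N/n}\Bigr\}.
\]

For (b), draw $\sigma$ uniformly and let $\mu_\sigma$ be uniform on $\{(i,\sigma_i):i\in[N]\}$. The excess risk of $w\in RB^d$ under $\mu_\sigma$ is $\frac1{2N}\sum_i(\gamma-\sigma_if_i(w))$, a sum of nonnegative terms. If the index $i$ does not occur in the sample, its term has conditional mean $\gamma/(2N)$ given the sample and the output. For $n\le N/2$, the expected excess risk averaged over $\sigma$ is therefore at least $\gamma/4$. Both claims follow from $\gamma\ge c_0$ and $N\ge c_0M$ when $c$ is small enough.
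\end{proof}

\subsection{Limits of Wasserstein bounds and of online-to-PAC conversions}
The following corollary answers the question of Lugosi and Neu in the negative.

\begin{corollary}\label{cor:wasserstein}
Fix $s\ge0$. Suppose that the inequality
\[
 \E\,\gen(W_n,S_n)\le R^s\sqrt{K(d)/n}
\]
holds for all smooth losses, all $\mu$ and $n$, and all algorithms with $\mathbb W_2(P_{W_n|S_n},\delta_0)\le R$ almost surely, where $\delta_0$ is the point mass at the origin.
\begin{enumerate}
 \item[(a)] If this is true for $R=1$, then $K(d)/(\log d)^p\to\infty$ as $d\to\infty$, for every $p$.
 \item[(b)] If this is true for all $R\ge1$, then $K(d)\ge c'd^{c'}$ for all $d\ge3$, where $c'>0$ depends only on $s$.
\end{enumerate}
\end{corollary}

\begin{proof}
The algorithm of Theorem~\ref{thm:learning}(a) meets the Wasserstein condition. Taking $n\ge M$ gives $K(d)\ge c^2M/R^{2s}$. For $R=1$ and large $d$ we have $M=(\log d)^p$, and (a) follows because $p$ is arbitrary. For (b), choose $p\ge\max\{1,4s\}$ and $R=d^{a/p}$. Then $M=d^a$ and $K(d)\ge c^2d^{a/2}$.
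\end{proof}

In the generalization game of \cite{LN23}, the expected regret of any online learner against $P_{W_n|S_n}$ equals $n\,\E\,\gen(W_n,S_n)$. Theorem~\ref{thm:learning}(a) is thus also a regret lower bound. For Follow the Regularized Leader, the obstruction can be stated directly in terms of the regularizer.

\begin{corollary}\label{cor:regularizer}
Use the notation of Proposition~\ref{prop:cube}. Let $h$ be a real-valued function of the finitely supported distributions on $RB^d$. Suppose that $h$ is $1$-strongly convex with respect to a norm on signed measures whose dual unit ball contains $\F_d$. Then
\[
 \sup_{w\in RB^d}h(\delta_w)-\inf_Ph(P)\ge c_0^3M/2 .
\]
\end{corollary}

\begin{proof}
Let $\sigma$ be uniform, and let $Q_j$ be the conditional law of $w_\sigma$ given $\sigma_1,\dots,\sigma_j$. The measure $Q_{j-1}$ is the midpoint of the two possible values of $Q_j$. These give $f_j$ the means $\gamma$ and $-\gamma$, so their distance is at least $2\gamma$. Strong convexity yields $\E h(Q_j)\ge\E h(Q_{j-1})+(2\gamma)^2/8$. Summing over $j$ gives $\E h(\delta_{w_\sigma})-h(Q_0)\ge N\gamma^2/2$.
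\end{proof}

\section{Extensions}\label{sec:ext}
We now turn to sums of random tensors. The injective norm of $T\in(\R^d)^{\otimes r}$, viewed as an $r$-linear form, is $\norm T_{\mathrm{inj}}=\sup_{x_1,\dots,x_r\in B^d}|T(x_1,\dots,x_r)|$. Following \cite{BGJLR24}, let $\Type_r(d)$ be the least constant such that
\[
 \E\Bigl\|\sum_i\sigma_iT_i\Bigr\|_{\mathrm{inj}}^2\le\Type_r(d)^2\sum_i\norm{T_i}_{\mathrm{inj}}^2
\]
for every finite family of tensors, where the $\sigma_i$ are independent uniform signs.

\subsection{The exponent of the logarithm is unbounded}

\begin{theorem}\label{thm:type}
Let $t\ge1$ be an integer, $r\ge(36t^2+9)^t$, and $\log d\ge C_1^4\,2^{48t^2}$. Then $(\R^d)^{\otimes r}$ with the injective norm contains an isometric copy of $\ell_1^N$ for some $N\ge(\log d)^{t/4}$. In particular,
\[
 \Type_r(d)\ge(\log d)^{t/8}.
\]
\end{theorem}

For large $r$ we may take $t$ of order $\log r/\log\log r$, which gives the bound announced in the introduction.

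\begin{proof}
Take the polynomials $P_i$ of Corollary~\ref{cor:cube}(a), and let $T_i$ be the symmetric tensor of order $r_t$ with $T_i(x,\dots,x)=P_i(x)$. By Banach's theorem \cite{Ban38}, a symmetric tensor on a Euclidean space has injective norm $\sup_{\norm x=1}|T(x,\dots,x)|$. Hence $\norm{T_i}_{\mathrm{inj}}\le1$. Given real coefficients $\lambda_i$, choose a unit vector $x$ with $\lambda_iP_i(x)=|\lambda_i|$ for all $i$. Evaluating at $(x,\dots,x)$ shows that $\norm{\sum_i\lambda_iT_i}_{\mathrm{inj}}=\sum_i|\lambda_i|$. Tensoring with copies of a fixed unit vector raises the order to $r$ and preserves all these norms. Every signed sum of the $T_i$ has norm $N$, so $\Type_r(d)\ge\sqrt N$.
\end{proof}

\subsection{Tensors of order six}
The orders in Theorem~\ref{thm:type} are large. If exact decoding is not required, a single application of Proposition~\ref{prop:decoder} already beats the matrix rate.

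\begin{theorem}\label{thm:six}
For all sufficiently large $d$, we have $\Type_6(d)\ge(\log d)^{3/5}$.
\end{theorem}

\begin{proof}
Apply Proposition~\ref{prop:decoder} with $k=2$, $L=4^b$, $h=\lfloor(4/3)^b\rfloor$ and $m=2^h$. Then $\log D_0\le Cb\,4^b$. Index the coordinates of $\R^m$ by $y\in\{-1,1\}^h$, and let $Q_l$ be the diagonal matrix with entry $y_l$ at $y$. For $i\in[L]$, $l\in[h]$ and $z,z'\in(\R^{D_0})^3$, put
\[
 T_{i,l}(z,z')=\ip{\Lambda_i(z)}{Q_l\Lambda_i(z')}.
\]
These are $N=Lh$ tensors of order six, each of injective norm at most $2$.

Given signs $(\sigma_{i,l})$, let $u_i$ be the basis vector indexed by $(\sigma_{i,1},\dots,\sigma_{i,h})$, and let $z$ be the triple from Proposition~\ref{prop:decoder}(b). Then $\sigma_{i,l}T_{i,l}(z,z)\ge\kappa^2-2\xi-\xi^2$, and the product of the norms of the six arguments is at most $(1+\xi)^3$. Since $\kappa\ge1/e$ and $\xi\le1/160$, we obtain $\|\sum_{i,l}\sigma_{i,l}T_{i,l}\|_{\mathrm{inj}}\ge N/10$ for every choice of signs. Thus $\Type_6(d)\ge\sqrt N/20$ whenever $d\ge D_0$.

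Let $b$ be the largest integer with $Cb\,4^b\le\log d$, so that $4^b$ is of order $\log d/\log\log d$. We have $N\ge\frac12(16/3)^b$, and the claim follows from $\log_4(16/3)>6/5$.
\end{proof}

\section{Conclusion}\label{sec:conc}
Bounding every derivative of the loss does not lead to a sample complexity that is polynomial in the norm of the parameter and the logarithm of the dimension. The obstruction is present for polynomial losses of bounded degree on the unit ball, and it applies to every algorithm that outputs a parameter in the ball. A nearly dimension-free version of \eqref{eq:LN} must therefore use structure beyond the size of directional derivatives.

Our bounds do not identify the optimal dependence on $d$. The exponent $a$ in Theorem~\ref{thm:learning} is small and tends to zero as $p$ grows, whereas the factor in \eqref{eq:LN} is linear in $d$. On the unit ball we exclude every power of $\log d$, but the constants deteriorate very quickly with the power, and a factor $d^{o(1)}$ remains possible there.

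The main question left open concerns a fixed order $r$. Each round of our recursion multiplies the degree, so it gives only a fixed power of $\log d$ at each order. It would be interesting to know whether $\Type_r(d)$ is polylogarithmic for every $r$ and, if so, how fast the optimal exponent grows. We also do not know the smallest order at which the rate $\sqrt{\log d}$ fails by a power of $\log d$. Theorem~\ref{thm:six} places it between three and six.

\appendix
\section{Technical tools}\label{app:tools}

\subsection{The proof of Lemma~\ref{lem:sketch}}\label{app:sketch}
Let $G$ have independent $\mathcal N(0,1/D)$ entries in an orthonormal basis of $H$. For fixed $h\in H$ and $u\in(0,1)$, the standard chi-squared tail bound states that
\[
 \mathbb P\Bigl[\bigl|\norm{Gh}^2-\norm h^2\bigr|>u\norm h^2\Bigr]\le2e^{-Du^2/8}.
\]
Let $h,h'$ have squared norm at most $2$, and apply this bound to $h+h'$ and $h-h'$ with $u=\varepsilon/4$. By polarization,
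\begin{equation}\label{eq:inner}
 \mathbb P\bigl[|\ip{Gh}{Gh'}-\ip h{h'}|>\varepsilon/2\bigr]\le4e^{-D\varepsilon^2/128}.
\end{equation}
For each map $V$ in the family, consider
\[
 \Delta_V(z,z')=\ip{GV(z)}{GV(z')}-\ip{V(z)}{V(z')},
\]
which is a multilinear form in $2(k+1)$ vector arguments. On the unit sphere of each argument choose a $\frac1{4(k+1)}$-net with at most $(1+8(k+1))^m\le e^{8(k+1)m}$ points. Since $\theta\le1$, we have $\norm{V(z)}^2\le2$ for unit arguments. By \eqref{eq:inner} and a union bound, the probability that some $|\Delta_V|$ exceeds $\varepsilon/2$ at some tuple of net points is at most
\[
 4L\exp\bigl(16(k+1)^2m-D\varepsilon^2/128\bigr).
\]
This is less than one if $C_0$ is large enough. Fix a $G$ for which no such tuple exists, and let $S_V$ be the supremum of $|\Delta_V|$ over unit arguments. Replacing the arguments by net points one at a time gives
\[
 S_V\le\frac\varepsilon2+\frac{2(k+1)}{4(k+1)}S_V,
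\]
so $S_V\le\varepsilon$. Setting $z'=z$ and using homogeneity completes the proof. \qed

\subsection{The proof of Lemma~\ref{lem:smooth}}\label{app:smooth}
We use Bernstein's inequality \cite[Chapter~11]{Boas54}: if an entire function of one variable has exponential type at most one and is bounded by one on the real line, then its derivative is also bounded by one there.

The entire function
\[
 \psi(s)=\sum_{j\ge0}\frac{(-s)^j}{r^{2j+1}(2j+1)!}
\]
satisfies $\psi(\norm w^2)=\sin(\norm w/r)/\norm w$ and $|\psi(s)|\le e^{\sqrt{|s|}/r}$. Hence $f$ extends to the entire function $f(z)=P(z)\,\psi(z_1^2+\dots+z_d^2)^r$ on $\mathbb C^d$, and for some finite $K$,
\begin{equation}\label{eq:growth}
 |f(z)|\le K(1+\norm z)^re^{\norm z}.
\end{equation}
On $\R^d$ we have $|f(w)|\le|\sin(\norm w/r)|^r\le1$.

Let $\mathcal E$ be the class of entire functions on $\mathbb C^d$ that are bounded by one on $\R^d$ and satisfy \eqref{eq:growth} for some $K$. Take $g\in\mathcal E$ and a real unit vector $v$. For real $w$, the function $s\mapsto g(w+sv)$ has exponential type at most one and is bounded by one on $\R$. Bernstein's inequality gives $|\partial_vg(w)|\le1$. Cauchy's estimate $|\partial_vg(z)|\le\max_{|s|=1}|g(z+sv)|$ shows that $\partial_vg$ also satisfies \eqref{eq:growth}, with another constant. Thus $\mathcal E$ is closed under differentiation in real unit directions. Since $f\in\mathcal E$, it follows that $f\in\F_d$.

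For the last assertion, apply the construction to polynomials $P_1,\dots,P_N$ satisfying \eqref{eq:cube}, and let $R'=\min\{R,\pi r/2\}$. The resulting functions obey $|f_i|\le\sin^r(R'/r)=\gamma$ on $RB^d$. If $x_\sigma$ is a unit vector with $P_i(x_\sigma)=\sigma_i$ for all $i$, then $w_\sigma=R'x_\sigma$ satisfies $f_i(w_\sigma)=\gamma\sigma_i$. \qed

\end{document}
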